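# Calibrating Brillinger's trend test to control directional false discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vegetation change can be mapped by applying Brillinger's monotone trend test to many series and passing the normal $p$-values to a procedure that controls the mixed directional false discovery rate (mdFDR). We ask how many series this approach can support. For $n^{\gamma}$ series of length $n\to\infty$, with weakly dependent light-tailed noise, an accurate variance estimate and independent subregions, we find the exact limit of the worst-case mdFDR. For independent noise with positive excess kurtosis, it exceeds the nominal level for every $\gamma>0$ and can equal one. For bounded normal scale mixtures, we show that every normally calibrated linear contrast of comparable maximin efficiency also fails. We then propose a closed-form $p$-value that needs no parametric noise model and restores asymptotic control for every fixed $\gamma$. It has vanishing relative error down to every polynomial level. No statistic has this property at smaller levels for all the noise classes considered.

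## 1. Introduction

Satellite records provide a short time series at each of a very large number of locations. Deciding where the land is becoming greener or browner is therefore a multiple testing problem, in which a wrong direction matters as much as a false detection. The decisions rest on very small $p$-values, so they depend on the far tail of the null distribution.

Clements, Sarkar, Zhao and Kim (2014) analyzed about 200,000 seasonal series of an East African vegetation index, each 25 years long. They used the test of Brillinger (1989), which applies the maximin contrast of Abelson and Tukey (1963) to a series with stationary errors. They proved that a three-stage version of the Benjamini–Hochberg (BH) method controls the mdFDR when subregions are independent. Their proof treats the null distribution as exactly normal, whereas Brillinger established only a central limit theorem.

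For $t$-tests, such a substitution is well understood. Fan, Hall and Yao (2007) and Liu and Shao (2014) showed, under moment and dependence conditions, that normal calibration of $N$ tests is adequate when $\log N=o(n^{1/3})$. For light tails, the bootstrap extends this to $\log N=o(n^{1/2})$. These results concern equally weighted observations. The Abelson–Tukey contrast instead places a fraction of order $1/\log n$ of its squared weight on the first observation alone. To our knowledge, the consequences for multiple testing have not been studied.

In this article we show that the corresponding condition is $\log N=o(\log n)$, and we compute the limiting error rate when $N$ is a power of $n$. The inflation is governed by a function $\Psi$, a limiting function of the kind that appears in mod-Gaussian convergence [Jacod, Kowalski and Nikeghbali (2011), Féray, Méliot and Nikeghbali (2016)]. For bounded normal scale mixtures, the same function describes the trade-off between efficiency and multiplicity over all linear contrasts. Since $\Psi$ is determined by the two ends of the contrast, it can be learned from short windows of a single series. This leads to our proposed procedure.

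Section 2 describes the model and the assumptions. Section 3 contains the results and the procedure. Section 4 gives examples, Section 5 considers the East African design, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model description and the statistical problem

Each series has the form $Y_t=S_t+E_t$, $t=1,\ldots,n$, where $S$ is a deterministic monotone sequence and $E$ is stationary with mean zero. The null hypothesis is that $S$ is constant. Put

$$g_n(k)=\{k(1-k/n)\}^{1/2},\qquad c_t=c_{n,t}=g_n(t-1)-g_n(t),\qquad v_n=\sum_{t=1}^n c_t^2,$$

and $a_k=\sqrt k-\sqrt{k-1}$. The $c_t$ are increasing, and $c_{n+1-t}=-c_t$. Differentiating $\sqrt x-g_n(x)$ shows that $0\le a_k-|c_k|\le C\sqrt k/n$ for $k\le(n+1)/2$. Hence

$$v_n=\tfrac12\log n+O(1).$$

The contrast is $W=\sum c_tY_t=\beta+W_n^0$, where $W_n^0=\sum c_tE_t$ and

$$\beta=\sum_{k=1}^{n-1}g_n(k)(S_{k+1}-S_k).\tag{2.1}$$

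A centered unit step after time $k$ has Euclidean norm $g_n(k)$. The triangle inequality therefore gives $\|S-\bar S\|\le|\beta|$, where $\bar S$ is the average of $S$.

Let $\sigma^2=\sum_h\operatorname{Cov}(E_0,E_h)>0$ and $\bar\Phi=1-\Phi$. Brillinger's statistic and its normal $p$-value are

$$T=\frac{W}{\hat\sigma\sqrt{v_n}},\qquad P^{\rm nor}=2\bar\Phi(|T|).$$

We use two conditions.

**Condition A.** For i.i.d. innovations $\varepsilon_j$, we have $E_t=\sigma G((\varepsilon_{t-j})_{j\in\mathbb Z})$, where

$$|G(x)-G(y)|\le\sum_j\ell_j|x_j-y_j|,\qquad\sum_j(1+j^2)\ell_j<\infty,$$

and $\mathbb Ee^{\lambda|\varepsilon_0|}\le B_\lambda<\infty$ for every $\lambda>0$.

A *noise class* $\mathcal E$ consists of all such processes with given $(\ell_j)$ and $(B_\lambda)$. The condition covers ARMA processes and contractive nonlinear autoregressions driven by, for example, bounded or Gaussian innovations.

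**Condition B.** Either $\hat\sigma=\sigma$, or $\hat\sigma^2=Y'\mathbf Q_nY$ for a nonnegative definite matrix $\mathbf Q_n$ that annihilates constants. In the second case, the Frobenius norm satisfies $\|\mathbf Q_n\|_F=O(n^{-4\kappa})$ for some $0<\kappa\le1/8$, and under the null hypothesis $\mathbb E\hat\sigma^2/\sigma^2=1+o(1/\log n)$ uniformly over $\mathcal E$.

The batch means estimate with $J=\lfloor\sqrt n\rfloor$ batches of length $J$ satisfies Condition B. Its Frobenius norm is $(J-1)^{-1/2}$ and its relative bias is $O(1/J)$.

As a benchmark, let $H_\pm(x)=\Pr(\pm W_n^0\ge x)$. The *exact* $p$-value $P^{\rm ex}$ is $2H_+(W)$ if $W\ge0$ and $2H_-(-W)$ otherwise. Computing it requires the full law of the noise.

## 3. Normal calibration and the proposed procedure

### 3.1. Background in multiple testing

A rejection is declared to be in the direction of $\operatorname{sign}(W)$, with $\operatorname{sign}(0)=1$. The declaration is *wrong* if $S$ is constant or moves the other way. The mdFDR is the expected proportion of wrong declarations among the rejections [Benjamini and Yekutieli (2005)]. Fix $\alpha\in(0,1)$.

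A *design* has $m$ subregions, the $i$th containing $b_i$ series. Its *size* is $N=m\max_ib_i$. Subregions are independent throughout, and the dependence within a subregion is arbitrary. In terms of its final rejections, the three-stage procedure of Clements et al. (2014) is as follows.

**Procedure 1 (Three-stage directional BH).** Let $P_{ij}$ be the normal $p$-value of series $j$ in subregion $i$, and put $P_i=b_i\min_jP_{ij}$. Let $R_1=\max\{k:P_{(k)}\le k\alpha/m\}$. If there is no such $k$, reject nothing. Otherwise reject every series with $P_{ij}\le R_1\alpha/(mb_i)$.

When every $b_i=1$, this is the directional form of the method of Benjamini and Hochberg (1995).

### 3.2. The error rate under normal calibration

**Theorem 3.1.** *Under Condition A, the limit*

$$\Psi(\theta)=\lim_{n\to\infty}\mathbb E\exp\{\theta W_n^0/\sigma-\theta^2v_n/2\}$$

*exists for every real $\theta$, and is positive and continuous. For every $A>0$,*

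$$H_\pm(\sigma x\sqrt{v_n})=\bar\Phi(x)\,\Psi(\pm x/\sqrt{v_n})\,\{1+o(1)\},$$

*uniformly over $0\le x\le A\sqrt{v_n}$ and over $\mathcal E$.*

For i.i.d. noise with $M(\theta)=\mathbb Ee^{\theta E_1/\sigma}$, we have

$$\Psi(\theta)=\prod_{k=1}^\infty M(\theta a_k)M(-\theta a_k)e^{-\theta^2a_k^2}.\tag{3.1}$$

This follows by pairing times $k$ and $n+1-k$ and using dominated convergence, since the logarithm of the $k$th factor is $O(a_k^4)$.

Suppose now that all series have the same noise law. Let $\mathrm{mdFDR}^*_n(N)$ be the supremum of the mdFDR of Procedure 1 over designs of size at most $N$, monotone trends, and dependence within subregions. Write $\bar\Psi(\theta)=\{\Psi(\theta)+\Psi(-\theta)\}/2$.

**Theorem 3.2.** *Assume Conditions A and B. If $N_n\to\infty$ and $\log N_n/\log n\to\gamma\in[0,\infty)$, then*

$$\mathrm{mdFDR}^*_n(N_n)\longrightarrow\min\Big\{1,\ \alpha\max_{0\le\theta\le2\sqrt\gamma}\bar\Psi(\theta)\Big\}.$$

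*For $N_n$ independent null series divided equally among $m\to\infty$ subregions, the lower limit of the mdFDR is at least $\min\{1,\alpha\bar\Psi(2\sqrt\gamma)\}$.*

If the noise is i.i.d. with excess kurtosis $\kappa_4$, then (3.1) gives

$$\log\Psi(\theta)=\frac{\kappa_4\theta^4}{12}\sum_ka_k^4+O(\theta^6).$$

Thus, when $\kappa_4>0$, we have $\limsup\mathrm{mdFDR}^*_n(N_n)\le\alpha$ if and only if $\log N_n=o(\log n)$. This holds even for bounded, symmetric noise of known variance.

### 3.3. Other contrasts

One might hope to avoid the difficulty by changing the weights. For a unit vector $w$ with $\sum w_t=0$, define its maximin efficiency by

$$\operatorname{eff}(w)=\inf_S\frac{\langle w,S\rangle}{\|S-\bar S\|},$$

where $S$ ranges over nonconstant nondecreasing sequences. The largest possible value is $v_n^{-1/2}$, attained by $c/\sqrt{v_n}$ [Abelson and Tukey (1963)]. Let $u$ be the unit vector proportional to $t-(n+1)/2$.

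**Theorem 3.3.** *Let the noise be i.i.d. with $E_t=\sigma V_t^{1/2}\zeta_t$, where $\sigma$ is known, $\zeta_t$ is standard normal, and $V_t$ is independent of $\zeta_t$, positive, bounded and nonconstant with mean one. Use $T=\sum w_tY_t/\sigma$ and its sign in Procedure 1. Suppose that $0\le r_n\le v_n^{-1/2}$, $N_n\to\infty$ and*

$$r_n\sqrt{2\log N_n}\to\theta\in[0,\infty].$$

*Let $\Psi$ be given by (3.1), with $\Psi(\infty)=\infty$.*

(a) *Every sequence of contrasts with $\operatorname{eff}(w)\ge r_n$ satisfies*
$$\liminf\mathrm{mdFDR}^*_n(N_n)\ge\min\{1,\alpha\Psi(\theta)\}.$$

(b) *Let $w=r_nc+\lambda_nu$, with $\lambda_n\in[0,1]$ chosen so that $\|w\|=1$. Then $\operatorname{eff}(w)\ge r_n$. If also $\log N_n=o(\sqrt n)$, then $\mathrm{mdFDR}^*_n(N_n)$ converges to the bound in* (a).

Here $\Psi(\theta)>1$ for all $\theta>0$. For such noise, normal calibration of any contrast of nonnegative efficiency therefore requires $\operatorname{eff}(w)^2\log N\to0$.

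### 3.4. The proposed procedure

We keep the contrast and change the calibration. Theorem 3.1 suggests that $W_n^0$ has nearly the same tails as a much shorter contrast $W_L^0$ plus an independent normal variable of variance $\sigma^2(v_n-v_L)$. The law of $W_L^0$ can be estimated by sliding a window along the series.

Sliding windows are the basis of subsampling [Politis and Romano (1994)], and Bertail and Politis (2001) extrapolate subsampling distributions to improve their absolute accuracy. Here we need relative accuracy at levels far below $1/n$.

**Procedure 2 (End-corrected three-stage directional BH).**

*Step 1.* Let $L=\lceil\log n\rceil$, and let $\mathcal J$ be the set of $j$ for which $\{j+1,\ldots,j+L\}\subset[n/4,3n/4]$. For each series and each $j\in\mathcal J$, compute
$$U_j=\sum_{t=1}^Lc_{L,t}Y_{j+t}.$$

*Step 2.* For each series, compute
$$\hat P=\frac2{|\mathcal J|}\sum_{j\in\mathcal J}\bar\Phi\left(\frac{|W|-\operatorname{sign}(W)U_j}{\hat\sigma\sqrt{v_n-v_L}}\right).$$

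*Step 3.* Apply Procedure 1 with $\hat P$ in place of $P^{\rm nor}$.

The windows need no detrending. By (2.1), a monotone trend that disturbs the central windows has a far larger effect on $W$.

**Theorem 3.4.** *Assume Conditions A and B. Each series may have its own monotone trend and its own noise law in $\mathcal E$. For fixed $A,\gamma,\eta>0$, the following hold uniformly over these choices as $n\to\infty$.*

(a) *With probability $1-O(n^{-A})$,*
$$e^{-\eta}\le\frac{\max(\hat P,n^{-A})}{\max(P^{\rm ex},n^{-A})}\le e^{\eta}.$$

(b) *For designs of size at most $n^\gamma$, Procedure 2 has $\mathrm{mdFDR}\le\alpha+o(1)$. With probability tending to one, its rejection set lies between those obtained from the exact $p$-values at levels $e^{-\eta}\alpha$ and $e^{\eta}\alpha$.*

(c) *In such designs, any given series with $\|S-\bar S\|\ge(1+\eta)\sigma\sqrt\gamma\log n$ is rejected in the correct direction with probability tending to one.*

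The polynomial range in (a) cannot be enlarged by any method.

**Theorem 3.5.** *Let $t_n\in(0,1)$ satisfy $\log(1/t_n)/\log n\to\infty$. There is a noise class $\mathcal E$ such that, for every sequence of statistics $\tilde P=\tilde P_n(Y_1,\ldots,Y_n)$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal E,\,S}\ \Pr\left\{\frac{\max(\tilde P,t_n)}{\max(P^{\rm ex},t_n)}\notin[1/2,2]\right\}\ge\frac12,$$

*where $S$ ranges over monotone trends.*

## 4. Examples

*Contaminated normal noise.* Take i.i.d. noise with law $0.95N(0,1)+0.05N(0,9)$. In Theorem 3.3, $V_t$ is then $5/7$ or $45/7$. Every factor in (3.1) is at least one, so the first factor gives

$$\Psi(2\sqrt\gamma)\ge(0.95e^{-4\gamma/7}+0.05e^{76\gamma/7})^2.$$

At $\alpha=0.05$, Theorem 3.2 yields these lower bounds for the limiting mdFDR with $n^\gamma$ independent null series in a growing number of equal subregions.

| $\gamma$ | 0.1 | 0.2 | 0.3 | 0.4 |
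|---|---|---|---|---|
| Lower bound | 0.054 | 0.082 | 0.22 | 1 |

The error rate can thus tend to one with fewer than $\sqrt n$ tests.

*Gaussian noise.* Put $\rho(h)=\operatorname{Cov}(E_0,E_h)/\sigma^2$ and $D_h=\sum_{k\in\mathbb Z}(a_{k+h}-a_k)^2$, with $a_k=0$ for $k\le0$. Extend $c$ by zero. Its entries converge at each end, and its total variation between positions $K$ and $n+1-K$ is at most $2a_K$. Hence $\sum_t(c_{t+h}-c_t)^2\to2D_h$, and these sums are $O(h^2)$. Formula (A.3) below gives

$$\Psi(\theta)=\exp\Big\{-\theta^2\sum_{h\ge1}\rho(h)D_h\Big\}.$$

A Gaussian MA(1) process with negative lag-one correlation and $\sigma>0$ therefore also defeats normal calibration for every $\gamma>0$.

## 5. The East African design

The design of Clements et al. (2014) has $n=25$, $m=150$ and $b_i\le1600$, so $N\le240{,}000$. Here $c_1^2=0.96$ and $v_{25}\approx2.583$. The first and last years carry about 74% of the squared weight.

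At $\alpha=0.05$, every series with $|T|\ge5.2$ is rejected, because $2\bar\Phi(5.2)<0.05/240{,}000$. Consider the contaminated normal noise of Section 4, with known variance and no trend. Given the $V_t$, the variance of $T$ exceeds 2.835 if one end year is contaminated, and 4.96 if both are. Therefore

$$\Pr(|T|\ge5.2)\ge0.095\cdot2\bar\Phi(3.09)+0.0025\cdot2\bar\Phi(2.34)>2.3\times10^{-4}.$$

This is more than 1000 times the normal value. Among 200,000 such series, the expected number of false rejections exceeds 46. If the series are independent, the mdFDR exceeds 0.999. This is a calculation under a model, and it does not determine which of the published detections are false.

## 6. Discussion and concluding remarks

Sensitivity to every monotone trend includes sensitivity to a jump in the final year, and that forces a large weight on one observation. The effect disappears in the limit for a single test but persists for polynomially many tests. Theorem 3.3 measures this cost over all linear contrasts, and Theorem 3.4 shows that recalibration removes it.

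Theorem 3.4 is asymptotic and gives no guarantee for Procedure 2 at $n=25$. Theorem 3.5 concerns the approximation of exact $p$-values from one series. It does not rule out conservative or conditional tests at smaller levels, or methods that pool series with a common noise law. Heavier tails and dependence between subregions remain to be studied.

## Appendix: Proofs

We take $\sigma=1$, except in Section A.7. Constants and error terms are uniform over $\mathcal E$. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

### A.1. Preliminary bounds

We use the coupling of Wu (2005). For a function $F$ of the innovations, let $F^{(j)}$ be its value when $\varepsilon_j$ is replaced by an independent copy. Then $F-\mathbb EF$ is the sum of the martingale differences $\mathbb E(F-F^{(j)}\mid\varepsilon_i,\,i\le j)$. The inequalities of Burkholder and Minkowski give

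$$\|F-\mathbb EF\|_p^2\le C_p\sum_j\|F-F^{(j)}\|_p^2,\qquad p\ge2.\tag{A.1}$$

Put $\xi_j=|\varepsilon_j|+\mathbb E|\varepsilon_0|$. For $F=\sum w_tE_t$, the $j$th martingale difference is bounded in absolute value by $\xi_j\sum_t|w_t|\ell_{t-j}$. Using $e^y\le1+y+y^2e^{|y|}$ and Young's convolution inequality, we get

$$0\le\log\mathbb E\exp\Big(\sum w_tE_t\Big)\le C_A\|w\|^2\qquad\text{if }\max_t|w_t|\le A.\tag{A.2}$$

By Jensen's inequality, (A.2) also holds for any conditional expectation of the sum.

The martingale decomposition gives $|\rho(h)|\le C\sum_j\ell_j\ell_{j+h}$, so $\sum h^2|\rho(h)|\le C$. For finitely supported $w$,

$$\operatorname{Var}\Big(\sum w_tE_t\Big)-\|w\|^2=-\sum_{h\ge1}\rho(h)\sum_t(w_{t+h}-w_t)^2=O\Big(\sum_t(w_{t+1}-w_t)^2\Big).\tag{A.3}$$

Next take $F=E'\mathbf Q_nE$, so that $F-F^{(j)}=(E-E^{(j)})'\mathbf Q_n(E+E^{(j)})$. By Hölder's inequality and (A.1), its $L^p$ norm is at most $C_p\sum_t\ell_{t-j}q_t$, where $q_t$ is the norm of row $t$ of $\mathbf Q_n$. Hence $\|F-\mathbb EF\|_p\le C_p\|\mathbf Q_n\|_F$. Also $|\hat\sigma-F^{1/2}|\le\|\mathbf Q_n\|_F^{1/2}\|S-\bar S\|$. By Markov's inequality, on an overwhelming event,

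$$|\hat\sigma-1|\le o(1/\log n)+Cn^{-2\kappa}|\beta|.\tag{A.4}$$

If $\sigma$ is known, take $\kappa=1/8$. Call a trend *weak* if $|\beta|\le n^\kappa$, and *strong* otherwise.

Finally, the normal hazard $\chi=\phi/\bar\Phi$ satisfies $0<\chi'<1$, and $x\le\chi(x)\le x+1$ for $x\ge0$. Thus, for all real $d$,

$$-\chi(x)d-\frac{d^2}2\le\log\frac{\bar\Phi(x+d)}{\bar\Phi(x)}\le-\chi(x)d.\tag{A.5}$$

### A.2. Two lemmas

The first lemma is a uniform version of the precise deviation estimate of Féray, Méliot and Nikeghbali (2016), with the same proof by tilting.

**Lemma A.1.** *Suppose that $\psi(z)=\mathbb Ee^{zZ_n-z^2v_n/2}$ is entire, bounded on each complex disc, and bounded away from zero on $[0,A]$, uniformly in $n$. Then, uniformly for $0\le\theta\le A$,*

$$\Pr(Z_n\ge\theta v_n)=\bar\Phi(\theta\sqrt{v_n})\psi(\theta)\{1+o(1)\}.$$

*The error depends only on $A$, $v_n$ and these bounds.*

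*Proof.* Put $s=\sqrt{v_n}$, $Z'=Z_n-\theta v_n$ and $f(y)=e^{-\theta y}I(y\ge0)$. Let $\mathbb E_\theta$ denote expectation after tilting by $e^{\theta Z_n}$. Then

$$\Pr(Z_n\ge\theta v_n)=\psi(\theta)e^{-\theta^2s^2/2}\,\mathbb E_\theta f(Z'),\qquad\mathbb E_\theta e^{iyZ'}=e^{-y^2s^2/2}\frac{\psi(\theta+iy)}{\psi(\theta)}.$$

By Cauchy's estimates, $\mu=\psi'(\theta)/\psi(\theta)$ is bounded, and

$$|\psi(\theta+iy)/\psi(\theta)-e^{i\mu y}|\le C_By^2\qquad\text{for }|y|\le B.$$

Esseen's smoothing inequality [Feller (1971), Section XVI.3] bounds the Kolmogorov distance between the tilted law of $Z'$ and $N(\mu,s^2)$ by $C_B/s^2+C/(Bs)$. Since $B$ is arbitrary, this distance is $o(1/s)$. The function $f$ has total variation at most two. Hence $\mathbb E_\theta f(Z')=\mathbb Ef(\mu+s\zeta)+o(1/s)$, with $\zeta$ standard normal.

Now $\mathbb Ef(s\zeta)=e^{\theta^2s^2/2}\bar\Phi(\theta s)\ge1/(C_As)$. The ratio $\mathbb Ef(\mu+s\zeta)/\mathbb Ef(s\zeta)$ is the mean of $\exp\{\mu y/s-\mu^2/(2s^2)\}$ under the density proportional to $e^{-\theta sy}\phi(y)$ on $y\ge0$. That law is stochastically smaller than the half-normal law, so the ratio tends to one uniformly. $\square$

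Part (a) of the next lemma is the argument of Clements et al. (2014), which uses an idea of Guo and Sarkar (2020).

**Lemma A.2.** *Run Procedure 1 with any $p$-values and directions computed series by series.*

(a) *If every series satisfies $\Pr(P_{ij}\le t,\text{ wrong})\le\lambda t$ for $t\in[\alpha/N,\alpha]$, then $\mathrm{mdFDR}\le\lambda\alpha$.*

(b) *Suppose that the series are i.i.d. and null, the $b_i$ are equal and $m\to\infty$. If $\liminf N\Pr(P_{ij}\le k\alpha/N)\ge k\lambda$ for each fixed $k$, then $\liminf\mathrm{mdFDR}\ge\min(1,\lambda)$.*

*Proof.* (a) Let $R^{(i)}$ be the value of $R_1$ when $P_i$ is set to zero. It is independent of subregion $i$, and it equals $R_1$ whenever that subregion contains a rejection. There are at least $R_1$ rejections in all. Hence

$$\mathrm{mdFDR}\le\sum_{i,j}\sum_{k=1}^m\frac1k\Pr\Big(P_{ij}\le\frac{k\alpha}{mb_i},\text{ wrong}\Big)\Pr(R^{(i)}=k)\le\lambda\alpha.$$

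(b) The mdFDR is now the probability of any rejection. Fix $K$ and $0<\lambda'<\min(1,\lambda)$. Eventually, for all $k\le K$,

$$\Pr(P_i\le k\alpha/m)=1-\{1-\Pr(P_{ij}\le k\alpha/N)\}^{N/m}\ge k\lambda'/m.$$

Represent the $P_i$ as quantile transforms of independent uniforms. A rejection occurs if, for some $k\le K$, at least $k$ of these uniforms are at most $k\lambda'/m$. Without the restriction $k\le K$, this event has probability $\lambda'$ [Simes (1986)]. By Chernoff's bound, the values $k>K$ contribute at most $\sum_{k>K}(\lambda'e^{1-\lambda'})^k$. Let $K\to\infty$ and then $\lambda'\uparrow\min(1,\lambda)$. $\square$

### A.3. Proof of Theorem 3.1

We enclose $W_n^0$ between two sums of independent variables. Since $-E$ also belongs to $\mathcal E$, it suffices to treat $H_+$ and $0\le\theta\le A$.

*Blocks.* Set $c_t=0$ outside $\{1,\ldots,n\}$. Fix a large integer $K$ and let $n>2K^3$. Cut $\mathbb Z$ immediately after each of the points $q=k^3$ and $q=n-k^3$, for $k\ge K$ with $k^3<n/2$. This gives two unbounded *outer* intervals and a number of *inner* intervals. Put $\tau_I^2=\sum_{t\in I}c_t^2$.

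Each $k$ corresponds to at most two inner intervals. They have length at most $14k^2$, and $|c_t|\le k^{-3/2}$ on them. Therefore

$$\sum_{I\text{ inner}}\tau_I^3\le CK^{-1/2},\qquad\tau_I^2\le C\log K\quad\text{for outer }I.$$

For $j\in I$, let $\delta_j=\sum_{t\notin I}|c_t|\ell_{t-j}$. Define

$$X_I^0=\sum_{t\in I}c_tE_t,\qquad X_I=\mathbb E(X_I^0\mid\varepsilon_j,\,j\in I),\qquad R_I=\sum_{j\in I}\delta_j\xi_j,\qquad\Delta_I=\sum_{j\in I}\delta_j.$$

The pairs $(X_I,R_I)$ are independent. Condition A gives $|X_I^0-X_I|\le\sum_{t\in I}\sum_{j\notin I}|c_t|\ell_{t-j}\xi_j$. Summing over $I$ yields

$$Z^-\le W_n^0\le Z^+,\qquad Z^\pm=\sum_I(X_I\pm R_I).\tag{A.6}$$

To bound the remainders, let $\omega_t=\{1+\min(|t|,|n-t|)\}^{-1/2}$. Then $|c_t|\le2\omega_t\le2\omega_q(1+|t-q|)^{1/2}$. Each cut $q$ separates exactly $|h|$ pairs $(t,j)$ with $t-j=h$, and these pairs have $|t-q|\le|h|$. Thus

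$$\sum_I\Delta_I\le2\sum_q\omega_q\sum_h|h|(1+|h|)^{1/2}\ell_h\le CK^{-1/2}.$$

The same calculation gives $\sum_I\|X_I^0-X_I\|_2\le CK^{-1/2}$. The variables $X_I/\tau_I$ and $R_I/\Delta_I$ have uniformly bounded exponential moments of each order, by (A.2) and Jensen's inequality. Here $0/0$ is read as zero.

*Inner intervals.* Since $c$ is monotone on $I$, (A.3) gives $|\operatorname{Var}X_I^0-\tau_I^2|\le C\max_{t\in I}c_t^2$. Also $\operatorname{Var}X_I^0-\operatorname{Var}X_I=\|X_I^0-X_I\|_2^2$. Hence $\sum_{\rm inner}|\operatorname{Var}X_I-\tau_I^2|\le C/K$. For $z$ in any fixed complex disc, Taylor's formula gives

$$\big|\mathbb Ee^{z(X_I\pm R_I)-z^2\tau_I^2/2}-1\big|\le C\big(\tau_I^3+|\operatorname{Var}X_I-\tau_I^2|+\Delta_I\big).$$

The product of these expectations over the inner intervals is therefore $1+O(K^{-1/2})$ on that disc.

*Outer intervals.* The function $\Lambda(y)=\log\mathbb E\exp(\theta X_I+yR_I/\Delta_I)$ is convex, and $\Lambda(0)\ge0$. By (A.2) and the Cauchy–Schwarz inequality, $\Lambda(\pm1)\le C\log K$. Convexity then gives

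$$|\Lambda(y)-\Lambda(0)|\le C|y|\log K\qquad\text{for }|y|\le1.$$

We use this with $y=\pm\theta\Delta_I$.

*Conclusion.* Put $\psi_{n,K}(\theta)=\prod_{\rm outer}\mathbb Ee^{\theta X_I-\theta^2\tau_I^2/2}$. For $K$ large enough in terms of $A$, we have shown that

$$\log\mathbb Ee^{\theta Z^\pm-\theta^2v_n/2}=\log\psi_{n,K}(\theta)+O(K^{-1/2}\log K).\tag{A.7}$$

By (A.6), the same formula holds for $\log\psi_n(\theta)$, where $\psi_n(\theta)=\mathbb Ee^{\theta W_n^0-\theta^2v_n/2}$.

For fixed $K$, the outer terms involve finitely many coefficients, which converge to $\pm a_k$. By stationarity, $\log\psi_{n,K}$ converges uniformly over $[0,A]$ and $\mathcal E$. So $\log\psi_n$ is uniformly Cauchy, and it has a uniform limit $\log\Psi$. For each fixed $n$, the functions $\log\psi_n$ are bounded and equicontinuous over $\mathcal E$. The same is therefore true of $\log\Psi$.

For fixed large $K$, the bounds above show that $Z^+$ and $Z^-$ satisfy the hypotheses of Lemma A.1. With (A.6) and (A.7), the lemma gives

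$$\log\frac{H_+(\theta v_n)}{\bar\Phi(\theta\sqrt{v_n})}=\log\Psi(\theta)+O(K^{-1/2}\log K)+o(1).$$

Let $n\to\infty$ and then $K\to\infty$. $\square$

### A.4. Proof of Theorem 3.2

Let $x_t=\bar\Phi^{-1}(t/2)$ for $t\in[\alpha/N_n,\alpha]$. Since $x_t^2\le2\log(1/t)$, we have $x_t/\sqrt{v_n}\le2\sqrt\gamma+o(1)$. By (A.5), multiplying $x_t$ by $1+o(1/\log n)$ changes $\bar\Phi(x_t)$ by a factor $1+o(1)$. For a null series, Theorem 3.1 and (A.4) thus give, uniformly in $t$,

$$\Pr(P^{\rm nor}\le t)=t\,\bar\Psi(x_t/\sqrt{v_n})\{1+o(1)\}.\tag{A.8}$$

For a weak trend, (A.4) gives the same accuracy for $\hat\sigma$, and a wrong sign implies $|W|\le|W_n^0|$. The right side of (A.8) therefore bounds $\Pr(P^{\rm nor}\le t,\text{ wrong})$. For a strong trend, a wrong sign requires $|W_n^0|\ge n^\kappa$. By (A.2), this has probability at most $2\exp(Cv_n-n^\kappa)=o(t)$. Lemma A.2(a) now gives the upper bound.

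For fixed $k$, we have $x_{k\alpha/N_n}/\sqrt{v_n}\to2\sqrt\gamma$. So (A.8) and Lemma A.2(b) prove the last assertion of the theorem. Let $\theta^*$ maximize $\bar\Psi$ on $[0,2\sqrt\gamma]$. Applying that assertion to $\min\{N_n,\lceil n^{\theta^{*2}/4}\log n\rceil\}$ series, one per subregion, gives the matching lower bound. $\square$

### A.5. Proof of Theorem 3.3

Put $\mu(y)=\mathbb Ee^{y(V_1-1)}$. This function increases strictly from one to infinity on $[0,\infty)$, and $0\le\log\mu(y)\le Cy^2$. Formula (3.1) becomes $\Psi(\theta)=\prod_k\mu(\theta^2a_k^2/2)^2$. Under the null hypothesis,

$$\Pr(T\ge x)=F_x(w_1^2,\ldots,w_n^2),\qquad F_x(p)=\mathbb E\,\bar\Phi\Big(x\Big\{1+\sum_tp_t(V_t-1)\Big\}^{-1/2}\Big).$$

(a) First let $\theta<\infty$. The map $y\mapsto\bar\Phi(x/\sqrt y)$ is convex on $(0,x^2/3]$. Since $V_1$ is bounded, for large $x$ the function $F_x$ is convex and symmetric on $\{p\ge0:\sum p_t\le1\}$. By Jensen's inequality, setting a coordinate to zero does not increase $F_x$.

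Apply the definition of efficiency to a step after time $k\le n/2$. This gives

$$\sum_{t\le k}|w_t|\ge r_ng_n(k)=r_n\sum_{t\le k}|c_t|.$$

Fix $K$. Since $|c_1|\ge\cdots\ge|c_K|$, the vector $(|w_t|)_{t\le K}$ weakly majorizes $(r_n|c_t|)_{t\le K}$. The same relation then holds for their squares, and likewise at the other end of the series.

A nonnegative vector that is weakly majorized by a nonnegative vector $p$ is a convex combination of vectors obtained from $p$ by permuting coordinates and setting some to zero [Marshall, Olkin and Arnold (2011), Section 2.C]. Hence

$$\Pr(T\ge x)\ge\mathbb E\,\bar\Phi\big(x(1+r_n^2D)^{-1/2}\big),\qquad D=\sum_{t\le K}c_t^2(V_t+V_{n+1-t}-2).$$

Take $x=x_{k\alpha/N_n}$ with $k$ fixed. Then $x\to\infty$, $r_n\to0$ and $r_nx\to\theta$, and $D$ is bounded. By (A.5), the integrand equals $\bar\Phi(x)\exp\{\theta^2D/2+o(1)\}$. Consequently,

$$\liminf\frac{\Pr(T\ge x)}{\bar\Phi(x)}\ge\prod_{t\le K}\mu(\theta^2a_t^2/2)^2.$$

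Let $K\to\infty$, use the symmetry of $T$, and apply Lemma A.2(b). If $\theta=\infty$, replace $r_n$ by $\theta'/\sqrt{2\log N_n}$ and let $\theta'\to\infty$.

(b) Since $\|r_nc\|\le1\le\|r_nc+u\|$, the required $\lambda_n$ exists. For nondecreasing $S$, we have $\langle u,S\rangle\ge0$ and $\langle c,S\rangle\ge\|S-\bar S\|$. Thus $\operatorname{eff}(w)\ge r_n$.

We may assume $\theta<\infty$. Let $x^*=x_{\alpha/N_n}$ and $y_n^2=x^*\chi(x^*)\sim2\log N_n$. By (A.5) and the inequality $(1+d)^{-1/2}\ge1-d/2$, a null series satisfies

$$\frac{\Pr(T\ge x)}{\bar\Phi(x)}\le\prod_t\mu\big(x\chi(x)w_t^2/2\big)\le\prod_t\mu(y_n^2w_t^2/2),\qquad0\le x\le x^*.$$

We have $y_nr_n\to\theta$ and $\sum_t(y_nu_t)^4=O(y_n^4/n)\to0$. The $K$ factors at each end therefore converge to those of $\Psi(\theta)$. The logarithms of the remaining factors sum to at most $C\sum_{k>K}a_k^4+o(1)$. So the product tends to $\Psi(\theta)$.

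A monotone trend can only shift $T$ in its own direction. Lemma A.2(a) and part (a) complete the proof. $\square$

### A.6. Proof of Theorem 3.4

Let $U_j^0$ be the window contrast computed from the noise. We have $g_L\le\sqrt L/2$, and $g_n\ge\sqrt{3n}/4$ on $[n/4,3n/4]$. So (2.1) gives

$$|U_j-U_j^0|\le2\sqrt{L/n}\,|\beta|.\tag{A.9}$$

*The window transform.* Put

$$\hat M(\theta)=|\mathcal J|^{-1}\sum_je^{\theta U_j},\qquad M_L(\theta)=\mathbb Ee^{\theta W_L^0}\ge1,$$

and let $\hat M_0$ be $\hat M$ computed from the $U_j^0$. Let $B=2\sqrt A+1$ and $|\theta|\le B+2$.

By (A.2), each fixed exponential moment of $|U_j^0|$ is at most a power of $L$. By the mean value theorem and Hölder's inequality, replacing $\varepsilon_i$ changes $U_j^0e^{\theta U_j^0}$ by at most $L^{C_p}\sum_{t=j+1}^{j+L}\ell_{t-i}$ in $L^p$ norm. Each $t$ belongs to at most $L$ windows, and $|\mathcal J|\sim n/2$. Thus (A.1) gives

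$$\|\hat M_0'(\theta)-M_L'(\theta)\|_p\le L^{C_p'}n^{-1/2}.$$

Integrate over $\theta$, using $\hat M_0(0)=M_L(0)$, and apply Markov's inequality. The event $\sup_\theta|\hat M_0-M_L|\le n^{-1/4}$ is then overwhelming. On this event, for a weak trend, (A.9) and the uniform convergence $\psi_L\to\Psi$ give

$$\hat M(\theta)=e^{\theta^2v_L/2}\Psi(\theta)\{1+o(1)\}\qquad\text{uniformly for }|\theta|\le B+2.\tag{A.10}$$

*Part (a), weak trends.* Work on the overwhelming event where (A.4) and (A.10) hold. Define

$$\hat H(x)=|\mathcal J|^{-1}\sum_j\bar\Phi\Big(\frac{x-U_j}{\hat\sigma\sqrt{v_n-v_L}}\Big),$$

so that $\hat P=2\hat H(W)$ when $W\ge0$. Put $s=\sqrt{v_n}$. Since $v_L=O(\log\log n)$,

$$q:=\frac{s}{\hat\sigma\sqrt{v_n-v_L}}=1+\frac{v_L}{2v_n}+o(1/v_n).$$

Let $x=\theta v_n$ with $0\le\theta\le B$, and let $y=\theta s$. The $j$th argument of $\bar\Phi$ is $y+d_j$, where $d_j=(q-1)y-qU_j/s$. Set $\theta'=q\chi(y)/s=\theta+O(1/s)$. Then

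$$-\chi(y)d_j=\theta'U_j-\theta'^2v_L/2+o(1),$$

where the error does not depend on $j$. The upper bound in (A.5), together with (A.10) and the equicontinuity of $\Psi$, gives $\hat H(x)\le\bar\Phi(y)\Psi(\theta)\{1+o(1)\}$.

For the lower bound, discard the windows with $|U_j|>v_L^2$. Their contribution to $\hat M(\theta')$ is at most

$$e^{-v_L^2}\{\hat M(\theta'+1)+\hat M(\theta'-1)\}\le e^{-v_L^2+Cv_L}=o(1),$$

while $\hat M(\theta')\ge1-o(1)$. For the remaining windows, $d_j=O(v_L^2/s)=o(1)$. The lower bound in (A.5) therefore matches the upper bound.

By Theorem 3.1, $\hat H(x)/H_+(x)\to1$ uniformly on $[0,Bv_n]$. At $x=Bv_n$ both functions are $O(n^{-B^2/4})=o(n^{-A})$, and both are nonincreasing. This proves (a) when $W\ge0$. For $W<0$, apply the argument to $-Y$.

*Part (a), strong trends.* By (A.2), it is overwhelming that $|W_n^0|$ and all the $|U_j^0|$ are at most $(\log n)^2$. Then (A.9) gives $|W|-|U_j|\ge|\beta|/2$ for large $n$, and (A.4) gives $\hat\sigma\le Cn^{-\kappa}|\beta|$. Every argument of $\bar\Phi$ in $\hat P$ thus exceeds $n^\kappa/(Cs)$. Also $P^{\rm ex}\le2\exp(Cv_n-n^\kappa/2)$. Both $p$-values are below $n^{-A}$, so the ratio in (a) equals one.

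*Part (b).* For every $t$, we have $\Pr\{H_\pm(\pm W_n^0)\le t/2\}\le t/2$. A wrong upward declaration has $0\le W\le W_n^0$, and a wrong downward declaration has $W_n^0\le W<0$. Hence $\Pr(P^{\rm ex}\le t,\text{ wrong})\le t$.

Apply (a) with $A=\gamma+1$. Uniformly for $t\ge\alpha n^{-\gamma}$,

$$\Pr(\hat P\le t,\text{ wrong})\le\{e^\eta+o(1)\}t.$$

Since $\eta$ is arbitrary, Lemma A.2(a) proves mdFDR control.

By a union bound, the inequalities in (a) hold for all series simultaneously with probability $1-O(1/n)$. All the thresholds involved eventually exceed $n^{-A}$, so the truncation changes no decision. The rejection set is a monotone function of the ratios $P_{ij}/\alpha$, and the two inclusions follow.

*Part (c).* We have $|\beta|\ge\|S-\bar S\|$ and $\operatorname{Var}W_n^0=O(\log n)$. With probability tending to one, $W$ has the correct sign and $|W|\ge(1+\eta/2)\sqrt\gamma\log n$. Theorem 3.1 then gives $P^{\rm ex}\le n^{-\gamma(1+\eta/2)^2+o(1)}$. By (a), $\hat P\le\alpha n^{-\gamma}$ with probability tending to one, and this forces rejection. $\square$

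### A.7. Proof of Theorem 3.5

Put $\theta_n^2=\log(1/t_n)/(4v_n)\to\infty$ and $z_n=\theta_n^{-1/2}\log n$. We compare two i.i.d. noise laws. Law 0 is standard normal. Law 1 adds to each standard normal variable an independent jump, which equals $\pm z_n$ with probability $n^{-2}/2$ each and is zero otherwise.

Since $z_n=o(\log n)$, we have $\sup_nn^{-2}e^{\lambda z_n}<\infty$ for each $\lambda$. All these laws therefore lie in one noise class.

Use the trend $S=\theta_nc$ under both laws. The two distributions of the series are within $1/n$ in total variation. Under both, $W\in[\theta_nv_n/2,2\theta_nv_n]$ with probability tending to one.

On that range and for large $n$, the exact $p$-value under law 0 satisfies $P_0^{\rm ex}\ge\bar\Phi(2\theta_n\sqrt{v_n})\ge t_n$. Under law 1, the event that the only jump is an upward one at time $n$ has probability at least $n^{-2}/4$. Since $1/2\le c_n\le1$, (A.5) gives

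$$\frac{P_1^{\rm ex}}{P_0^{\rm ex}}\ge\frac1{4n^2}\,\frac{\bar\Phi\{(W-c_nz_n)/\sqrt{v_n}\}}{\bar\Phi(W/\sqrt{v_n})}\ge\frac{e^{z_n\theta_n/8}}{4n^2}=\frac14n^{\sqrt{\theta_n}/8-2}\longrightarrow\infty.$$

No number is eventually within a factor of two of both exact $p$-values. The probabilities that $\tilde P$ succeeds under the two laws thus sum to at most $1+o(1)$. $\square$
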